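# The scrambled hidden cut problem: which gates can hide unentanglement?

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden cut algorithm finds an unknown bipartition across which a pure state is product. We ask which gates, applied after the product is formed, can defeat every such algorithm. We first show that X, CNOT and T gates cannot, however many are used. More generally, for circuits of X, CNOT and $Z$-rotations by $2\pi/2^k$, we find a circuit of the same kind that disentangles the state to error $\epsilon$ across some cut, in time $n^{O(k^2)}\mathrm{poly}(1/\epsilon)$. The algorithm solves a non-Abelian state hidden subgroup problem and allows arbitrary factor states.

We then classify the finite inverse-closed gate sets made of CNOT, the Paulis and further single-qubit gates. Three families, each inside the Clifford hierarchy, cannot hide a cut. Assuming quantum-secure weak pseudorandom functions that are logarithmic juntas, every other such gate set can turn a product of two Haar-random states into a pseudorandom state, for infinitely many $n$. Finally, assuming LWE with a superpolynomial modulus-to-noise ratio, a single layer of two-qubit gates makes product testing hard for suitably chosen factor states.

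## 1 Introduction

Bouland, Giurgică-Tiron and Wright [BGW24] showed that unentanglement can be located efficiently. Given copies of $\phi_1\otimes\phi_2$ with the qubits shuffled by an unknown permutation, their algorithm recovers the cut. As they point out, this rules out a tempting way of building a large pseudorandom state from two small ones.

A permutation of the qubits is a circuit of SWAP gates. In this work we ask what happens when SWAP is replaced by other gates.

**Definition 1 (Scrambled hidden cut problem).** *Let $\mathcal U$ be a group of $n$-qubit unitaries containing the qubit permutations. A state is $\mathcal U$-decomposable if it equals $U(\phi_1\otimes\phi_2)$ for some $U\in\mathcal U$, where each factor has at least one qubit. Given copies of such a state $\psi$, the task is to find $V\in\mathcal U$ and a cut across which $V^\dagger\psi$ is close to product.*

Two answers are known. With a universal gate set, the factors can be glued into a pseudorandom state under cryptographic assumptions [SHH25]. With Clifford gates they cannot. Haug [Hau26] and Aguilar, Jerbi, Eisert and Bittel [AJEB26] showed that the cut survives as a quadratic equation on Bell samples, and they recover it under a gap assumption on Pauli expectations. Their method depends on the fact that Clifford circuits permute the Bell basis, which already fails for a T gate.

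One might therefore expect enough T gates to hide the cut. Our first result shows that, in the absence of Hadamards, no number of them does. Write $Z(\alpha)=\mathrm{diag}(1,e^{2\pi i\alpha})$, and let $\mathcal D_k$ be the group generated by X, CNOT and $Z(2^{-k})$. The group $\mathcal D_3$ contains T, controlled-S and CCZ. Every fixed diagonal gate whose entries are roots of unity of 2-power order lies in some $\mathcal D_k$.

Each $U\in\mathcal D_k$ sends $|x\rangle$ to a phase times $|Ax+b\rangle$, with $A$ invertible over $\mathbb F_2$. The *cut* of $U(\phi_1\otimes\phi_2)$ is the unordered pair of subspaces obtained by applying $A$ to the coordinates of the two factors.

**Theorem 1 (Scrambled hidden cut algorithm).** *Let $n,k\ge2$ and $0<\epsilon<1$. There is a quantum algorithm running in time $n^{O(k^2)}\mathrm{poly}(1/\epsilon)$ which, given copies of an $n$-qubit state $\psi$, either rejects or outputs $V\in\mathcal D_k$ and $1\le r<n$. With probability at least $9/10$, the following hold.*

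*(a) If there is an output, $V^\dagger\psi$ is within trace distance $\epsilon$ of a product between the first $r$ qubits and the rest.*

*(b) If $\psi=U(\phi_1\otimes\phi_2)$ is $\mathcal D_k$-decomposable, the algorithm does not reject.*

*(c) If moreover each $\phi_i$ has at least two qubits and is $\epsilon$-far from every $\mathcal D_k$-decomposable state, the output has exactly the cut of $U(\phi_1\otimes\phi_2)$.*

Parts (a) and (b) need no gap assumption, although the cut found may then be unbalanced. The promise in (c) is the analogue of the one in [BGW24].

Our second result says that, for CNOT and single-qubit gates, Theorem 1 and the Clifford case are the only obstructions to hiding. We call a random state *pseudorandom* if no polynomial-time quantum algorithm distinguishes polynomially many copies of it from copies of a Haar-random state with non-negligible advantage [JLS18].

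**Definition 2 (Hiding a cut).** *A gate set hides cuts if one can sample in polynomial time an $n$-qubit circuit $U$ over it, without ancillas, such that $U(\phi_1\otimes\phi_2)$ is pseudorandom as $n$ ranges over some infinite set of even integers. Here $\phi_1,\phi_2$ are independent Haar-random states on $n/2$ qubits.*

By a hybrid argument, the same circuits then work for efficiently preparable pseudorandom factors.

**Theorem 2 (Classification).** *Let $\mathcal G$ consist of CNOT, X, Z and a finite inverse-closed set of single-qubit gates with efficiently computable entries. Then $\mathcal G$ does not hide cuts if, up to global phases, its single-qubit gates*

1. *are all Clifford, or*
2. *all lie in $\langle X,Z(2^{-k})\rangle$ for some $k$, or*
3. *all lie in $H\langle X,Z(2^{-k})\rangle H$ for some $k$, where $H$ is the Hadamard gate.*

*In every other case $\mathcal G$ hides cuts, assuming that some family of $O(\log n)$-juntas is a quantum-secure weak pseudorandom function (Assumption 1).*

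For example, under this assumption CNOT, the Paulis and $Z(\pm\alpha)$ hide cuts exactly when $\alpha$ is not a dyadic rational. These are the angles for which $Z(\alpha)$ is outside the Clifford hierarchy [CGK17]. A rotation by $2\pi/3$ suffices, while a rotation by $2\pi/1024$ does not.

If finer angles are allowed as $n$ grows, very little depth is needed.

**Theorem 3 (One secret layer).** *Assume that LWE with a superpolynomial modulus-to-noise ratio is quantum-secure (Assumption 2).*

*(a) There is a fixed CNOT circuit of depth $O(\log n)$ which, followed by one layer of random single-qubit $Z$-rotations, maps a product of two Haar-random $(n/2)$-qubit states to a pseudorandom state.*

*(b) No polynomial-time quantum algorithm distinguishes, from copies, the following two kinds of states. The first are obtained from a product across a known balanced cut by one layer of controlled-phase gates on known pairs. The second are $1/2$-far from every state obtained from a product across a balanced cut by at most $2^{n/4}$ two-qubit gates.*

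Neither ingredient of (a) works alone. The algorithm of [BGW24] is unaffected by single-qubit gates, and [Hau26] handles any Clifford circuit. The factor states used in (b) are not Haar-random.

### 1.1 The scrambled cut as a non-Abelian StateHSP

Two copies of a product state are fixed by the swap of their first factors. Two copies of $U(\phi_1\otimes\phi_2)$ are therefore fixed by the conjugate of that swap under $U\otimes U$. For Clifford $U$, all these conjugates commute. For $U\in\mathcal D_k$ they need not commute, but we show that they lie in one explicit 2-group with a central series of length $2k$. This gives a non-Abelian instance of the state hidden subgroup problem (StateHSP).

The ordinary hidden subgroup problem in such groups is solved in [FIMSS14, II23]. We adapt the zero-sum method of Imran and Ivanyos [II23] to state inputs with no promised gap. Algorithms for non-Abelian StateHSP also appear in [HS26, ELS26], and the latter includes learning constant-degree phase states over roots of unity of 2-power order.

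Knowing the symmetry group does not yet give the cut, since the group can be exponentially large and contain many other elements. The main step is Fact 4.3. It says that, unless a single qubit can be split off directly, every approximate symmetry respects the planted cut. Linear algebra then finds a cut. The statement is modeled on the block structure theorem for Bell symmetries in [AJEB26]. Its proof has to be different, because our symmetries have no common eigenbasis.

### 1.2 Hiding the cut by dephasing a matching

On average, $t$ copies of $\phi_1\otimes\phi_2$ look like $t$ random left strings and $t$ random right strings, in superposition over all ways of matching them. Copies of one Haar-random state look the same, except that the matching has been measured. A diagonal circuit thus hides the cut if its phases appear to dephase the matching. This is a condition on a classical $t\times t$ table, related to the pseudorandom synthesizers of Naor and Reingold [NR99].

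CNOT gates and $Z(\alpha)$ can apply the phase $2^j\alpha J(x)$ for any Boolean function $J$ of $j$ bits. For dyadic $\alpha$ this phase eventually vanishes. For any other $\alpha$ it does not, and the circuit can evaluate pseudorandom juntas. Mixing moduli is also the source of hardness in [BIPSW18].

### 1.3 Outline of the paper

Section 2 contains preliminaries. Section 3 solves StateHSP over 2-groups, and Section 4 proves Theorem 1. Sections 5 and 6 prove Theorems 2 and 3. Section 7 lists open questions.

## 2 Preliminaries

Write $e(\theta)=e^{2\pi i\theta}$. For $b\in\mathbb F_2$, let $|b|\in\{0,1\}$ be the corresponding integer. For $p:\mathbb F_2^n\to\mathbb R/\mathbb Z$, we also write $e(p)$ for the diagonal unitary with entries $e(p(x))$. Pauli strings are written $X^v$ and $Z^s$.

### 2.1 Approximate symmetries

The trace distance between pure states $\psi$ and $\xi$ equals the Euclidean distance from $\psi$ to the line $\mathbb C\xi$. For a unitary $g$, let
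$$d(g;\psi)=\sqrt{1-|\langle\psi|g|\psi\rangle|^2}$$
be the trace distance between $\psi$ and $g\psi$. It is unchanged when $g$ is inverted or multiplied by a phase, and $d(gh;\psi)\le d(g;\psi)+d(h;\psi)$. Some phase $c$ satisfies $\|cg\psi-\psi\|\le\sqrt2\,d(g;\psi)$.

**Fact 2.1.** *Suppose $g^D=I$ with $D\ge 2$, and $d(g;\psi)\le\eta$. Then $\psi$ is within trace distance $D\eta/2$ of an eigenvector of $g$, whose eigenvalue $\zeta$ satisfies $\|g\psi-\zeta\psi\|\le D\eta$.*

**Proof.** Let $\mu_\zeta$ be the weight of $\psi$ on the $\zeta$-eigenspace. Since $1-\cos(2\pi/D)\ge8/D^2$,
$$\eta^2\ge\sum_{\zeta,\zeta'}\mu_\zeta\mu_{\zeta'}\big(1-\mathrm{Re}\,\zeta\overline{\zeta'}\big)\ge\frac8{D^2}\big(1-\max_\zeta\mu_\zeta\big).$$
Project onto the heaviest eigenspace. ∎

**Fact 2.2 (Slicing).** *Let $W=\sum_y|y\rangle\langle\sigma(y)|\otimes g_y$, where $\sigma$ is a permutation and each $g_y$ is unitary. If $y$ is drawn with probability $|\alpha(y)|^2$, then $\mathbb E_y\,d(g_y;\beta)^2\le2\,d(W;\alpha\otimes\beta)^2$.*

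**Proof.** For a suitable phase $c$, the right side is at least $\sum_y\|c\,\alpha(\sigma(y))g_y\beta-\alpha(y)\beta\|^2$. Each term is at least $|\alpha(y)|^2d(g_y;\beta)^2$. ∎

**Fact 2.3.** *Suppose $d(Z^s;\phi)>\tau$ for all $s\ne0$. Let $x,x'$ be independent computational-basis samples of $\phi$. Any set that contains $x+x'$ with probability at least $1-\tau^2/4$ affinely spans the whole space.*

**Proof.** Otherwise the set lies in a hyperplane with some normal $s\neq0$. Then $\langle\phi|Z^s|\phi\rangle^2=|\mathbb E(-1)^{s\cdot(x+x')}|\ge1-\tau^2/2$, a contradiction. ∎

### 2.2 Phase polynomials

Let $\mathcal P_j$ be the additive group of functions $\mathbb F_2^n\to\mathbb R/\mathbb Z$ generated by $2^{-j}|\ell(x)|$, where $\ell$ ranges over affine functions. Thus $\mathcal P_0=0$. The group $\mathcal D_k$ consists of the affine permutations of the basis multiplied by $e(p)$ with $p\in\mathcal P_k$. We say that $p$ has *degree at most $j$* if it lies in $\mathcal P_j$ up to an additive real constant. Both notions are preserved by affine substitutions.

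**Fact 2.4.** *If $p$ has degree at most $j\ge1$, then $2p$ and $p(\cdot+v)-p$ have degree at most $j-1$. If $p\in\mathcal P_j$ and $c$ is affine, then $|c|\,p\in\mathcal P_{j+1}$.*

**Proof.** Check the generators, using $|\ell+1|-|\ell|=1-2|\ell|$ and $2|c||\ell|=|c|+|\ell|-|c+\ell|$. ∎

Put $x_S=\prod_{i\in S}|x_i|$. For nonempty $S$, inclusion–exclusion gives
$$\Big|\sum_{i\in S}x_i\Big|=\sum_{\emptyset\ne T\subseteq S}(-2)^{|T|-1}x_T,\qquad 2^{|S|-1}x_S=\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|-1}\Big|\sum_{i\in T}x_i\Big|.\tag{1}$$
Hence $\mathcal P_j$ consists of the sums $\sum_S\gamma_Sx_S$ with $\gamma_\emptyset\in2^{-j}\mathbb Z$ and $\gamma_S\in2^{|S|-1-j}\mathbb Z$ for $S\neq\emptyset$. The coefficients are unique modulo 1, and they vanish for $|S|>j$. So elements of $\mathcal D_k$ can be stored, multiplied and implemented in time $n^{O(k)}$.

## 3 The state hidden subgroup problem over 2-groups

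Let $G$ be a group of unitaries of order at most $2^N$, where $N\ge2$. Say that $G$ has *length at most $L$* if it has normal subgroups $G=G_0\supseteq\dots\supseteq G_L=1$ such that $s^2$ and $[s,g]$ lie in $G_{i+1}$ for all $s\in G_i$ and $g\in G$. In particular $g^{2^L}=I$ for all $g$.

We assume that products, inverses and controlled applications of group elements cost time $B$. We also assume that $G$ is given by a *composition sequence*. This is a list of generators $g_1,\dots,g_s$ in which each $\langle g_{i+1},\dots,g_s\rangle$ has index two in $\langle g_i,\dots,g_s\rangle$. Lifts of bases of the quotients $G_i/G_{i+1}$, listed in order, form such a sequence.

**Theorem 4 (StateHSP without a gap).** *For $0<\eta<1$, there is an algorithm which uses $T=N^{O(L)}/\eta^2$ copies of any state $\psi$ and time $\mathrm{poly}(T,B)$, and outputs generators of a subgroup $K\le G$ such that:*

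*(a) with probability at least $0.99$, every $g\in K$ has $d(g;\psi)\le\eta$;*

*(b) each fixed $g\in G$ lies in $K$ with probability at least $1-2^L\sqrt T\,d(g;\psi)$.*

For a subgroup $K$, put $K_0=K$, and let $K_{i+1}$ be generated by all $s^2$ and $[s,g]$ with $s\in K_i$, $g\in K$. Then $K_i\subseteq G_i$, and $K_i/K_{i+1}$ is a vector space over $\mathbb F_2$ which is central in $K/K_{i+1}$.

**Fact 3.1.** *Let $S_0$ generate $K$ modulo $K_1$, and let $S_{i+1}=\{s^2,[s,g]:s\in S_i,\ g\in S_0\}$. Then $S_i$ generates $K_i$ modulo $K_{i+1}$. If $d(g;\psi)\le\eta_0$ on $S_0$, then $d(g;\psi)\le N4^L\eta_0$ on $K$.*

**Proof.** Modulo $K_{i+2}$, the commutator map on $K_i\times K$ has central values of order at most two. It is therefore multiplicative in each argument, and trivial on $K_{i+1}\times K$ and $K_i\times K_1$. Also $(ss')^2\equiv s^2s'^2[s',s]$ for $s,s'\in K_i$, and squares from $K_{i+1}$ are trivial. The first claim follows by induction.

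Subadditivity gives $d\le4^i\eta_0$ on $S_i$. Choosing a basis of $K_i/K_{i+1}$ from each $S_i$ expresses every element of $K$ as a product of at most $N$ such elements. ∎

**Fact 3.2.** *Given a composition sequence of $K\le G$, one can use $N^{O(L)}/\eta^2$ copies of $\psi$ to sample a homomorphism $\chi:K\to\{\pm1\}$ with two properties. If $\psi$ is an eigenvector of $g\in K$, then $\chi(g)=1$. If some $g\in K$ has $d(g;\psi)>\eta$, then $\chi$ is nontrivial with probability at least $1/3$.*

**Proof.** Put $\eta_0=\eta/(N4^L)$. Let $t$ be the least positive multiple of $2^L$ with
$$(1-\eta_0^2)^{t/2}\le\tfrac13\big((N+1)2^N\big)^{-L}.$$
Build the sets $S_i$ of Fact 3.1 from the composition sequence. They have size $N^{O(L)}$.

The group acts diagonally on any collection of copies. A *level-$i$ register* is a collection of copies in a pure state fixed by $K_i$. We start from the level-$L$ registers $\psi^{\otimes t}$.

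On the subspace fixed by $K_{i+1}$, the elements of $K_i$ act as involutions commuting with $K$. On a level-$(i+1)$ register we can therefore measure all of $S_i$ by Hadamard tests. The outcome is a character of $K_i/K_{i+1}$.

For $i\ge1$, do this on $N+1$ registers of level $i+1$. Gaussian elimination finds a nonempty subset whose characters multiply to the trivial character. The union of this subset is a level-$i$ register. Finally, measure $S_0$ on one level-1 register and call the outcome $\chi$. In total we use $(N+1)^{L-1}t$ copies.

If $\psi$ is an eigenvector of $g$, then $g$ fixes $\psi^{\otimes t}$, because $2^L$ divides $t$. Every step preserves this invariance, so $\chi(g)=1$.

Now suppose some element of $K$ has $d>\eta$. By Fact 3.1 there is a coset $gK_1$ on which $d>\eta_0$ everywhere. For a register in state $\xi$, put
$$b(\xi)=\max_{h\in gK_1}|\langle\xi|h|\xi\rangle|.$$
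Initially $b\le(1-\eta_0^2)^{t/2}$. Suppose that measuring $S_i$, with $i\ge1$, gives the character $\nu$ with probability $\mu_\nu$ and leaves the state $\xi_\nu$. For $h\in gK_1$,
$$\mu_\nu\langle\xi_\nu|h|\xi_\nu\rangle=\mathbb E_{z\in K_i}\,\nu(z)\langle\xi|hz|\xi\rangle.$$
Since $hz\in gK_1$, we get $\mu_\nu b(\xi_\nu)\le b(\xi)$. So a measurement multiplies $\mathbb E\,b$ by at most $2^N$. However the nonempty subset is chosen, the value of $b$ on its union is at most the sum of the $N+1$ individual values. At level 1 we thus have $\mathbb E\,b\le1/3$. Hence $\mathbb E\,\chi(g)\le1/3$, and $\chi(g)=-1$ with probability at least $1/3$. ∎

**Proof of Theorem 4.** Start from $K=G$. For $O(N)$ rounds, sample $\chi$ and replace $K$ by $\ker\chi$.

When $\chi$ is nontrivial, update the composition sequence as follows. Let $g_j$ be its last element with $\chi(g_j)=-1$. Multiply each earlier $g_i$ with $\chi(g_i)=-1$ by $g_j$, and delete $g_j$. The $s-1$ remaining elements lie in the kernel, and each lies outside the group generated by its successors. The kernel has order $2^{s-1}$, so they form a composition sequence for it.

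While $K$ has an element with $d>\eta$, each round halves $K$ with probability at least $1/3$. At most $N$ halvings are possible, so a Chernoff bound gives (a).

If the input is an eigenvector of $g$, then $g$ is never removed. By Fact 2.1, $\psi^{\otimes T}$ is within trace distance $2^L\sqrt T\,d(g;\psi)$ of $T$ copies of such an input. This gives (b). ∎

## 4 An algorithm for the scrambled hidden cut problem

### 4.1 The symmetry groups

On one copy of the state we use the group
$$G^{(1)}=\{e(q)X^v:\ v\in\mathbb F_2^n,\ q\in\mathcal P_k\text{ of degree at most }k-1\}.$$
Call an element *splitting* if it has $v\ne0$, or if it equals $Z^s$ with $s\ne0$.

On two copies, label the basis vector $|x,x'\rangle$ by $(x,a)$, where $a=x+x'$. For an $n\times n$ binary matrix $M$, let $X_M$ be the permutation $(x,a)\mapsto(x+Ma,a)$. Then $X_MX_{M'}=X_{M+M'}$. If $M$ projects onto a set of coordinates, $X_M$ swaps those qubits between the copies. Define
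$$G^{(2)}=\{e(p)X_M:\ p(x,a)\in\mathcal P_k,\ \ p(\cdot,a)\text{ has degree at most }k-2\text{ for every }a\}.$$

Both groups have length at most $L=2k$. The first step of the series passes to the diagonal subgroup. The next steps lower the degree in $x$ one at a time, using Fact 2.4. Phases independent of $x$ are central, and $k$ doublings remove them. Both orders are at most $2^N$ with $N=n^{O(k)}$. Each subgroup in these series is described by divisibility conditions on monomial coefficients, so composition sequences are explicit.

**Fact 4.1.** *Let $U\in\mathcal D_k$ have linear part $A$. Conjugation by $U$ preserves the splitting elements, up to sign. Conjugation by $U\otimes U$ preserves $G^{(2)}$ and replaces $M$ by $AMA^{-1}$.*

**Proof.** For an affine permutation this is a change of variables. For $U=e(f)$, conjugation adds $f-f(\cdot+v)$ to $q$, and this has degree at most $k-1$.

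On two copies it adds $F(x,a)-F(x+Ma,a)$ to $p$, where
$$F(x,a)=f(x)+f(x+a)=2f(x)+\big(f(x+a)-f(x)\big).$$
For fixed $a$, Fact 2.4 shows that $F$ has degree at most $k-1$. The added term therefore has degree at most $k-2$. ∎

In particular, two copies of $U(\phi_1\otimes\phi_2)$ are fixed by an element $e(p)X_P\in G^{(2)}$, where $P$ projects onto one subspace of the cut along the other. Conversely, symmetries give cuts.

**Fact 4.2 (From symmetries to cuts).**

*(a) Given a splitting $g$ with $d(g;\psi)\le\eta$, one can compute $V\in\mathcal D_k$ such that $V^\dagger\psi$ is within $\sqrt2\eta$ of a product between the first qubit and the rest.*

*(b) Let $W=e(p)X_Q\in G^{(2)}$ satisfy $Q^2=Q\ne0,I$ and $d(W;\psi^{\otimes2})\le\eta$. Using one copy of $\psi$, one can sample $V\in\mathcal D_k$ such that the squared distance from $V^\dagger\psi$ to a product between the first $\operatorname{rank}Q$ qubits and the rest has expectation at most $2\eta^2$. The resulting cut is $\{\operatorname{im}Q,\ker Q\}$.*

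**Proof.** (a) By a linear change of variables, assume that $g=Z_1$ or $g=e(q)X_1$. In the first case, one value of the first bit has probability at most $\eta^2/2$, which suffices. In the second, absorb a constant so that $q\in\mathcal P_{k-1}$. Restrict the bound $\|\psi-cg\psi\|\le\sqrt2\eta$ to $x_1=1$. It shows that $\psi$ is within $\sqrt2\eta$ of the vector
$$(x_1,w)\mapsto e\big(|x_1|\,q(1,w)\big)\,c^{|x_1|}\,\psi(0,w).$$
The phase $|x_1|\,q(1,w)$ is in $\mathcal P_k$ by Fact 2.4, and the remaining vector is a product.

(b) Change variables so that $Q$ projects $x=(u,w)$ onto $u$. Writing $x'=(u',w')$ and viewing $p$ as a function of $(x,x')$, we have
$$\sum_{x'}\big\|\psi(x')\,\psi-c\,e(p(\cdot,x'))\,\psi(\cdot,w')\otimes\psi(u',\cdot)\big\|^2\le2\eta^2.$$
Measure one copy to get $x'$, and take $V=e(p(\cdot,x'))$, composed with the change of variables. The term indexed by $x'$ is at least $|\psi(x')|^2$ times the squared distance in question. ∎

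### 4.2 Approximate symmetries respect the cut

**Fact 4.3.** *Let $\psi=\phi_1\otimes\phi_2$ and $0<\tau<1$. Suppose every splitting $g$ has $d(g;\psi)>\tau$. If $W=e(p)X_M\in G^{(2)}$ satisfies*
$$d(W;\psi^{\otimes2})\le\eta\le\frac{\tau^3}{81\,n\,2^k},$$
*then $M$ is block diagonal with respect to the two factors.*

**Proof.** Use coordinates $(u,a)$ for the two copies of $\phi_1$ and $(w,b)$ for the two copies of $\phi_2$, where $a=u+u'$ and $b=w+w'$. Write $\Phi=\phi_1^{\otimes2}$, and let $n_1$ be the number of qubits of $\phi_1$. Apart from its phase, $W$ acts by
$$u\mapsto u+M_{11}a+M_{12}b,\qquad w\mapsto w+M_{21}a+M_{22}b.$$
By symmetry it suffices to rule out $M_{12}\ne0$. Assuming $M_{12}\neq 0$, we will construct a splitting element that nearly fixes $\phi_1$. Put $\eta_1=3\eta/\tau$ and $\eta_2=3\eta_1/\tau$.

*Step 1: fix $b$.* Write $\phi_2^{\otimes2}=\sum_b\sqrt{\mu_b}\,\beta_b\otimes|b\rangle$ with $\beta_b$ normalized. The operator $W$ preserves $b$, and its blocks $W_b$ satisfy
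$$\sum_b\mu_b\,d(W_b;\Phi\otimes\beta_b)^2\le2\eta^2,$$
as one sees by splitting $\|cW\psi^{\otimes2}-\psi^{\otimes2}\|^2$ according to $b$. Call $b$ good if $\mu_b>0$ and $d(W_b;\Phi\otimes\beta_b)\le\eta_1$. By Markov's inequality, good values have mass at least $1-\tau^2/4$. By Fact 2.3 there are good $b,\tilde b$ with
$$v:=M_{12}(b+\tilde b)\ne0.$$

*Step 2: cancel the shift of $w$.* Fix a good $b$. Apply Fact 2.2 to $W_b$ with $y=(u,a)$ and
$$g_y=e\big(p(y,\cdot,b)\big)X^{M_{21}a+M_{22}b}.$$
The values of $y$ with $d(g_y;\beta_b)\le\eta_2$ have mass at least $1-\tau^2/4$. By Fact 2.3 we can choose such values $y_0,\dots,y_{n_1}$ whose components $a_0,\dots,a_{n_1}$ form an affine basis.

For $i\ge1$, put $t_i=M_{21}(a_i+a_0)$. By the definition of $G^{(2)}$, the operator $g_{y_i}g_{y_0}^{-1}$ is a phase times $e(q_i)X^{t_i}$ with $q_i\in\mathcal P_{k-2}$. The square of $e(q_i)X^{t_i}$ is diagonal with phases in $2^{-(k-2)}\mathbb Z$, so $e(q_i)X^{t_i}$ has order dividing $2^{k-1}$. Fact 2.1 gives $\theta_i\in2^{-(k-1)}\mathbb Z$ such that $r_i=e(\theta_i+q_i)X^{t_i}$ satisfies
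$$\|r_i\beta_b-\beta_b\|\le2^k\eta_2.$$
Let $r_0$ be a phase multiple of $g_{y_0}$ satisfying the same bound.

Write $a=a_0+\sum_ic_i(a)(a_i+a_0)$ with each $c_i$ affine. Define $h_a$ and $f_b$ by
$$h_a=r_1^{|c_1(a)|}\cdots r_{n_1}^{|c_{n_1}(a)|}\,r_0=e\big(f_b(a,\cdot)\big)X^{M_{21}a+M_{22}b}.$$
The factor indexed by $i\ge1$ contributes $|c_i|\big(\theta_i+q_i(w+\sum_{j<i}c_jt_j)\big)$ to $f_b$. The factor $r_0$ contributes a term of degree at most $k-2$. By Fact 2.4, $f_b$ has degree at most $k-1$ *jointly* in $(a,w)$.

For every $a$ we have $\|h_a\beta_b-\beta_b\|\le n2^k\eta_2$. So the operator $\widehat h$ that applies $h_a$ controlled on $a$ moves $\Phi\otimes\beta_b$ by at most the same amount. Hence
$$d(W_b\widehat h^{-1};\Phi\otimes\beta_b)\le2n2^k\eta_2.$$
The operator $W_b\widehat h^{-1}$ does not shift $w$. Applying Fact 2.2 to the $w$ register, we find a value $w$ for which
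$$E_b=e\big(p(u,a,w,b)-f_b(a,w)\big)\cdot\big(\text{shift of }u\text{ by }M_{11}a+M_{12}b\big)$$
satisfies $d(E_b;\Phi)\le3n2^k\eta_2$.

*Step 3: compare two values of $b$.* Carry out Step 2 for $b$ and $\tilde b$, obtaining $w$ and $\tilde w$. The operator $E_bE_{\tilde b}^{-1}$ shifts $u$ by $v$ and has phase
$$p(u,a,w,b)-p(u+v,a,\tilde w,\tilde b)-f_b(a,w)+f_{\tilde b}(a,\tilde w).$$
The first two terms are a restriction of the difference between $p$ and a translate of $p$. So the whole phase has degree at most $k-1$ in $(u,a)$. Moreover $d(E_bE_{\tilde b}^{-1};\Phi)\le6n2^k\eta_2$.

In the coordinates $(u,u')$, this operator shifts both copies by $v$. Apply Fact 2.2 to the $u'$ register. We obtain $q$ of degree at most $k-1$ with
$$d\big(e(q)X^v;\phi_1\big)\le9n2^k\eta_2=81n2^k\eta/\tau^2\le\tau.$$
Up to a global phase, $e(q)X^v\otimes I$ is splitting. This contradicts the hypothesis. ∎

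### 4.3 Analyzing the algorithm: proof of Theorem 1

Let $T_1$ bound the number of copies in each call of Theorem 4 in line 1 below. Set
$$\tau=\min\Big\{\frac\epsilon4,\ \frac1{100\cdot2^L\sqrt{T_1}}\Big\},\qquad\eta=\min\Big\{\frac\epsilon{20},\ \frac{\tau^3}{81n2^k}\Big\}.$$

> **Algorithm 1: Scrambled hidden cut**
>
> 1. Apply Theorem 4 to $\psi$ with precision $\epsilon/4$, once for $\{Z^s\}$ and once for $G^{(1)}$. If a returned generator is splitting, output the cut from Fact 4.2(a) and stop.
> 2. Apply Theorem 4 to $\psi^{\otimes2}$ and $G^{(2)}$ with precision $\eta$, obtaining $K$. Let $\mathcal M$ be the linear space of matrices of elements of $K$.
> 3. Compute $\mathcal Z=\{M\in\mathcal M: M\text{ commutes with all of }\mathcal M\}$ and $\mathcal E=\{M\in\mathcal Z:M^2=M\}$.
> 4. If $\mathcal E\subseteq\{0,I\}$, reject. Otherwise choose $Q\in\mathcal E\setminus\{0,I\}$, multiply generators of $K$ to get an element $e(p)X_Q$, and output the cut from Fact 4.2(b).

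The matrices in $\mathcal Z$ commute, so $M\mapsto M^2+M$ is linear on $\mathcal Z$. Line 3 is therefore Gaussian elimination. Since $1/\eta\le n^{O(k^2)}/\epsilon^3$, the running time is as claimed.

*Part (a).* With probability at least $0.97$, all three calls satisfy Theorem 4(a). Assume that they do. An output of line 1 is then correct by Fact 4.2(a). By Fact 4.2(b) and Markov's inequality, an output of line 4 is incorrect with probability at most $2\eta^2/\epsilon^2\le0.005$.

*Part (b).* Suppose first that some splitting element has $d\le\tau$. By Theorem 4(b), it lies in the corresponding returned group with probability at least $0.99$. Some generator of that group is then splitting, and line 1 produces an output.

Suppose instead that no such element exists and that line 2 is reached. The exact symmetry $e(p)X_P$ lies in $K$, so $P\in\mathcal M$. By Facts 4.1 and 4.3, every matrix in $\mathcal M$ commutes with $P$. Thus $P\in\mathcal E\setminus\{0,I\}$, and the algorithm does not reject.

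*Part (c).* By Fact 4.1 we may conjugate by $U$ and take $\psi=\phi_1\otimes\phi_2$. Suppose a splitting element has $d\le\epsilon/4$. Then one of the factors has a splitting element with $d\le\sqrt2\epsilon/4$. For $v\ne0$ this follows from Fact 2.2, and for $Z^s$ it follows because the expectation factorizes. By Fact 4.2(a), that factor is within $\epsilon/2$ of a decomposable state, contrary to the promise.

So line 1 produces no output, and Fact 4.3 gives $Q=Q_1\oplus Q_2$. By Fact 2.2, some element $e(p_i)X_{Q_i}$ has $d\le\sqrt2\eta$ on $\phi_i^{\otimes2}$. If $Q_i\ne0,I$, Fact 4.2(b) would put $\phi_i$ within $2\eta<\epsilon$ of a decomposable state. Hence each $Q_i$ is $0$ or $I$, and $Q\in\{P,I+P\}$.

The failure probabilities sum to less than $1/10$. ∎

**Corollary 1.** *For $k=o(n/\log n)$, Algorithm 1 with $\epsilon=1/2$ distinguishes every $\mathcal D_k$-decomposable state from a Haar-random state with advantage $4/5-o(1)$.*

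**Proof.** A state within $1/2$ of a product has a reduced state of purity at least $9/16$. For fixed $V$ and $r$, the mean of this purity for $V^\dagger\psi$ over Haar-random $\psi$ is $(2^r+2^{n-r})/(2^n+1)\le1/2+o(1)$. Purity is $O(1)$-Lipschitz, so Lévy's lemma bounds the probability of reaching $9/16$ by $\exp(-\Omega(2^n))$. There are only $\exp(n^{O(k)})=\exp(2^{o(n)})$ pairs $(V,r)$. Now apply Theorem 1(a) and (b). ∎

## 5 Gate sets that hide the cut: proof of Theorem 2

### 5.1 Gluing with a diagonal circuit

Let $\phi_1,\phi_2$ be independent Haar-random states on $m$ qubits. For distinct $m$-bit strings $x_1,\dots,x_t$, distinct $m$-bit strings $y_1,\dots,y_t$, and a $t\times t$ table $\Lambda$ over $\mathbb R/\mathbb Z$, define
$$\Xi(x,y,\Lambda)=\frac1{t!}\sum_{\sigma,\sigma'\in S_t}e\Big(\sum_i\Lambda_{\sigma(i),\sigma'(i)}\Big)\bigotimes_i|x_{\sigma(i)},y_{\sigma'(i)}\rangle.$$
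This state can be prepared from $(x,y,\Lambda)$ in polynomial time with exponentially small error, since $\sigma$ and $\sigma'$ can be uncomputed from the strings. Changing every entry of $\Lambda$ by at most $\gamma$ moves it by at most $2\pi t\gamma$. Below, $x$ and $y$ are uniformly random lists of distinct strings. They differ from independent uniform strings by $O(t^2/2^m)$ in total variation.

**Fact 5.1.** *(a) For any function $F(x,y)$, the average state of $t$ copies of $e(F)(\phi_1\otimes\phi_2)$ is within $O(t^2/2^m)$ of the average of $\Xi(x,y,\Lambda)$ with $\Lambda_{ij}=F(x_i,y_j)$.*

*(b) Let $\Lambda$ be random given $(x,y)$. Put $\Lambda(\pi)=\sum_i\Lambda_{i,\pi(i)}$ and*
$$\Delta(x,y)=\max_\pi\sum_{\pi'\ne\pi}\big|\mathbb E_\Lambda\,e\big(\Lambda(\pi)-\Lambda(\pi')\big)\big|.$$
*The average of $\Xi(x,y,\Lambda)$ is within $\mathbb E\min\{1,\Delta\}+O(t^2/2^m)$ of the average of $t$ copies of a Haar-random $2m$-qubit state.*

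**Proof.** The average of $t$ copies of a Haar-random state is maximally mixed on the symmetric subspace. Up to $O(t^2/2^m)$, it is the symmetrization of $t$ random distinct strings. Applying this to each factor gives (a).

For (b), let $|\pi\rangle$ be the normalized symmetrization of the $t$ strings $(x_i,y_{\pi(i)})$. These vectors are orthonormal, and
$$\Xi=(t!)^{-1/2}\sum_\pi e(\Lambda(\pi))|\pi\rangle.$$
After averaging over $\Lambda$, the absolute values of the off-diagonal entries sum to at most $\Delta$. The diagonal part, averaged over $x$ and $y$, is within $O(t^2/2^m)$ of the symmetrization of $t$ random distinct $2m$-bit strings. ∎

### 5.2 Gluing with juntas

**Assumption 1.** *There are a constant $c>0$ and a polynomial-time sampler of functions $f:\mathbb F_2^m\to\{0,1\}$, each given as a truth table on at most $c\log m$ coordinates, with the following property. No polynomial-time quantum algorithm distinguishes polynomially many classical samples $(x,f(x))$, with $x$ uniform, from samples with uniform labels, except with negligible advantage.*

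The standard candidate is due to Blum, Furst, Kearns and Lipton [BFKL93]. It is the parity of one secret set of $\log m$ bits plus the majority of another. Only classical random examples are involved.

Let $n=2m$ and $j=\lceil2c\log n\rceil$. Say that a gate set *implements junta phases* if the following holds for infinitely many even $n$. There is an efficiently computable $\beta=\beta(n)$, at distance at least $1/4$ from the integers, such that a circuit for $e(\beta J)$ can be constructed in polynomial time from any Boolean function $J$ of at most $j$ of the $n$ bits. We allow a global phase and negligible error.

**Fact 5.2.** *Under Assumption 1, a gate set that implements junta phases hides cuts.*

**Proof.** Sample independent functions $f_1,\dots,f_m,g_1,\dots,g_m$, and apply $e(F)$ with
$$F(x,y)=\beta\sum_{l=1}^mf_l(x)g_l(y).$$
Each product depends on at most $j$ bits. By Fact 5.1(a) and a hybrid argument over the $2m$ functions, $t=\mathrm{poly}(n)$ copies are indistinguishable from $\Xi(x,y,\Lambda)$ with
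$$\Lambda_{ii'}=\beta\sum_la_{l,i}\,b_{l,i'},$$
where all $a_{l,i},b_{l,i'}\in\{0,1\}$ are independent and uniform.

Suppose $\pi$ and $\pi'$ differ in $s$ places, and fix $l$. Averaging over the $a_{l,i}$ gives a factor of modulus $|1+e(\beta)|/2\le1/\sqrt2$ for each $i$ with $b_{l,\pi(i)}\ne b_{l,\pi'(i)}$. The $\mathbb F_2$-linear forms $b_{l,\pi(i)}+b_{l,\pi'(i)}$ have rank at least $s/2$, because a cycle of length $r\ge2$ contributes $r-1$. Therefore
$$\big|\mathbb E\,e(\Lambda(\pi)-\Lambda(\pi'))\big|\le\Big(\frac{1+1/\sqrt2}2\Big)^{ms/2}\le0.93^{ms}.$$
At most $t^s$ permutations differ from $\pi$ in $s$ places. So $\Delta\le\sum_{s\ge2}(t\cdot0.93^m)^s$ is negligible, and Fact 5.1(b) applies. ∎

A *relative-phase Toffoli* is a Toffoli gate multiplied by a diagonal unitary.

**Fact 5.3.** *An inverse-closed gate set containing CNOT and the Paulis implements junta phases in each of these cases:*

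*(a) it generates $Z(\alpha)$ for an efficiently computable $\alpha$ that is not a dyadic rational;*

*(b) it implements CZ and a relative-phase Toffoli, to error $2^{-n}$ in polynomial time.*

**Proof.** (a) The multilinear expansion of $J$ has integer coefficients of size at most $2^j$. By (1), $2^jJ$ is a constant plus an integer combination of parities, with total weight $2^{O(j)}=\mathrm{poly}(n)$. So CNOT and $Z(\pm\alpha)$ implement $e(\beta J)$ with $\beta=2^j\alpha$.

The distance from $2^j\alpha$ to the integers is never zero. Whenever it is below $1/4$, increasing $j$ by one doubles it. It is therefore at least $1/4$ for infinitely many $j$, and hence for infinitely many even $n$.

(b) Take $\beta=1/2$. The operator $(-1)^J$ is a product of at most $2^j$ operators $(-1)^{x_S}$, and those with $|S|\le2$ are available. For larger $S$, choose distinct $i,i'\in S$ and a qubit $z\notin S$. Let $W$ be a relative-phase Toffoli adding $x_ix_{i'}$ to $x_z$, and let $D=(-1)^{x_z\,x_{S\setminus\{i,i'\}}}$. Then $W^\dagger DWD=(-1)^{x_S}$. Since $D$ involves $|S|-1$ qubits, the recursion has size $2^{O(j)}$. ∎

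### 5.3 The classification

**Proof of Theorem 2.** In family 1, Haug gives a polynomial-time test on $O(n^2)$ copies that accepts every Clifford image of a product state and rejects a Haar-random state with high probability [Hau26, Corollary 6]. Corollary 1 handles family 2. It also handles family 3, after applying $H^{\otimes n}$.

Now suppose that $\mathcal G$ is in none of these families. By Fact 5.2 it suffices to verify one case of Fact 5.3. Conjugating by $H^{\otimes n}$ reverses each CNOT, exchanges X and Z, and preserves Haar measure, so we may do so freely.

Let $\Gamma\le SO(3)$ be the closure of the group of Bloch rotations generated by the single-qubit gates. A closed subgroup of $SO(3)$ is either the whole group, or preserves a line, or is tetrahedral ($A_4$), octahedral ($S_4$) or icosahedral ($A_5$). Since $\Gamma$ contains the Paulis, a preserved line must be a coordinate axis. Write $R(\theta)=\exp(-i\theta Y/2)$.

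*The $z$-axis or the $x$-axis is preserved.* After conjugating if necessary, every single-qubit gate is $Z(\alpha)$ or $XZ(\alpha)$ up to phase. Some $\alpha$ is not dyadic, since we are outside families 2 and 3. Fact 5.3(a) applies.

*$\Gamma=SO(3)$.* The Solovay–Kitaev theorem gives efficient approximations of $R(\pi/4)$. Conjugating CNOT by $R(\pi/2)$ on the target gives CZ, up to a Pauli. Three CNOTs and four gates $R(\pm\pi/4)$ give a relative-phase Toffoli [BBC+95, Section 6.2]. Fact 5.3(b) applies.

*The $y$-axis is preserved.* This is the setting of Shi's universality theorem [Shi03], and we give a direct argument without ancillas. Every single-qubit gate is $R(\theta)$ or $XR(\theta)$ up to phase. Some $\theta$ is not a multiple of $\pi/2$, since we are outside family 1.

Using CNOT we obtain both $\exp(-i\theta Y_1/2)$ and $\exp(-i\theta Z_1Y_2/2)$. As $Y_1$ and $Z_1Y_2$ anticommute, these are rotations by $\theta$ about perpendicular axes in a copy of $SU(2)$. They preserve no common line. In a polyhedral group they would both have order 3 or both have order 5, and two such axes are never perpendicular. So they generate a dense subgroup. Solovay–Kitaev in this $SU(2)$ approximates $R(\pi/4)$ on the first qubit, and we finish as in the previous case.

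*$\Gamma$ is polyhedral.* The Pauli subgroup is not normal in $\Gamma$, since we are outside family 1. Hence $\Gamma$ is $A_5$, or it is $S_4$ with two of the three Paulis being transpositions. In the latter case we may assume that X is a transposition. In both cases, the products of two conjugates of X generate a subgroup containing a copy of $A_4$.

Conjugating the target of CNOT and multiplying in pairs therefore gives a controlled $SU(2)$ lift of every element of this $A_4$. We now use commutators, as in Barrington's theorem [Bar89]. The commutator of controlled-$h$ and controlled-$h'$, with different controls and a common target, is doubly-controlled $[h,h']$.

The commutator subgroup of $A_4$ contains two distinct commuting half-turns. Their lifts $h_1,h_2$ anticommute and square to $-I$. So we have doubly-controlled $\pm h_1$, whose square is CZ on the controls. Its commutator with controlled-$(\pm h_2)$, using a third control, is CCZ on the controls. Both act as the identity on the target qubit.

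Finally, in $S_4$ and in $A_5$ every involution commutes with a different conjugate of itself. Thus some generated gate $g$ makes $gZg^\dagger$ anticommute with $Z$, so that $gZg^\dagger$ is antidiagonal. Conjugating one qubit of CCZ by $g$ gives a relative-phase Toffoli, and Fact 5.3(b) applies. ∎

**Remark.** The restriction to infinitely many $n$ is used only in Fact 5.3(a), and only for irrational $\alpha$. For rational $\alpha$, increasing $j$ by a bounded amount works for every large even $n$.

## 6 Hiding the cut with one layer: proof of Theorem 3

**Assumption 2 (LWE [Reg09]).** *There are an efficiently computable $1\le h=h(\kappa)\le\kappa$ and a samplable distribution of integer errors of magnitude $2^h\,\mathrm{negl}(\kappa)$ with the following property. For a uniform secret $s\in\mathbb Z_{2^h}^\kappa$, polynomially many samples $(a,\ a\cdot s+\text{error} \bmod 2^h)$ with uniform $a$ are indistinguishable from uniform by polynomial-time quantum algorithms.*

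Put $\kappa=\lfloor n^{1/4}\rfloor$ and $\lambda=\kappa h$, so that $\kappa\lambda\le n^{3/4}$. In this section, dot products treat bits as integers. For $m\ge\kappa\lambda$, let $y^{(1)},\dots,y^{(\kappa)}$ be disjoint blocks of $\lambda$ bits of $y\in\{0,1\}^m$. Choose independent uniform $\theta_u\in(2^{-h}\mathbb Z/\mathbb Z)^\lambda$, and define
$$F(x,y)=\sum_{u=1}^\kappa x_u\,\big(\theta_u\cdot y^{(u)}\big).$$
This is a variant of the lattice synthesizer of Banerjee, Peikert and Rosen [BPR12].

**Fact 6.1.** *Under Assumption 2, for $\kappa\lambda\le m\le n$ and independent Haar-random $m$-qubit factors, $e(F)(\phi_1\otimes\phi_2)$ is pseudorandom.*

**Proof.** We first pass to binary samples, as in [BLMR13]. Let $z\in\{0,1\}^\lambda$ be the binary expansion of $a$. Then $z$ is uniform, and $a\cdot s=z\cdot s'$ for a fixed vector $s'$. Adding $z\cdot r$ to every sample, for one uniform $r$, makes the secret uniform. Dividing by $2^h$, we conclude that pairs $(z,\ \theta_u\cdot z+\text{negligible error})$ are pseudorandom.

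The errors have negligible effect on $\Xi$. By Fact 5.1(a) and a hybrid over $u$, we may therefore replace the table by
$$\Lambda_{ij}=\sum_ux_{i,u}\,w_{j,u},$$
where the $w_{j,u}$ are independent and uniform in $2^{-h}\mathbb Z/\mathbb Z$.

Except with probability $O(t^22^{-\kappa})$, the first $\kappa$ bits of $x_1,\dots,x_t$ are distinct. In that case, for $\pi\ne\pi'$, some $w_{j,u}$ has coefficient $\pm1$ in $\Lambda(\pi)-\Lambda(\pi')$. Thus $\Delta=0$, and Fact 5.1(b) applies. ∎

**Proof of Theorem 3.** (a) Take $m=n/2$. Let $C$ add $x_u$ to every bit of $y^{(u)}$, for each $u$. These fan-outs have CNOT circuits of depth $O(\log n)$ without ancillas. Let $D$ apply $Z(\vartheta_{u,i})$ to the $i$-th qubit of block $u$, where the angles are independent uniform multiples of $2^{-h-1}$. Then $C^\dagger DC$ is diagonal, with phase
$$\sum_{u,i}\vartheta_{u,i}\big(y^{(u)}_i+x_u-2x_uy^{(u)}_i\big).$$
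Each of the first two terms acts on one factor and is absorbed by its Haar measure. The third is $F$ with $\theta=-2\vartheta$. So $DC(\phi_1\otimes\phi_2)$ is distributed as $Ce(F)(\phi_1\otimes\phi_2)$, which is pseudorandom by Fact 6.1.

(b) Take $m=n/2-\kappa(\lambda-1)$. Let $E_1$ be the isometry that repeats each of $x_1,\dots,x_\kappa$ on $\lambda$ qubits. Let $E_2$ append $\kappa(\lambda-1)$ zeros, and put $E=E_1\otimes E_2$. Pair the $i$-th repetition of $x_u$ with $y^{(u)}_i$, and apply controlled-$Z(\theta_{u,i})$ to that pair. This is one layer $U$ of two-qubit gates, and
$$U\,(E_1\phi_1\otimes E_2\phi_2)=E\,e(F)(\phi_1\otimes\phi_2).$$
The left side is a state of the first kind. By Fact 6.1 it is indistinguishable from $E\xi$, where $\xi$ is Haar-random on $2m$ qubits.

It remains to show that $E\xi$ is almost always of the second kind. The states obtained from balanced products by at most $2^{n/4}$ two-qubit gates have a $0.1$-net of size $\exp(O(2^{n/2}))$. The probability that $E\xi$ has squared overlap at least $1/2$ with any one fixed state is at most $2^{-(2^{2m}-1)}$. Since $2m=n-o(n)$, a union bound puts $E\xi$ at distance more than $1/\sqrt2-0.1>1/2$ from all these states, with probability $1-o(1)$. ∎

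The circuit in part (a) lies in $\mathcal D_{h+1}$, with $h\le n^{1/4}$. By the proof of Corollary 1, Assumption 2 therefore rules out a version of Theorem 1 with running time $\mathrm{poly}(n,k,1/\epsilon)$.

## 7 Discussion and open questions

**One layer with Haar-random factors.** Theorem 3(b) uses a repetition code inside one factor. Does a single layer of random two-qubit gates already make a product of two Haar-random states pseudorandom? By Fact 5.1, it would suffice that the table of values $\sum_u\theta_ux_{i,u}y_{j,u}$, with negligible noise, be pseudorandom given the strings $x_i$ and $y_j$. We do not know how to derive this from LWE.

**Between Clifford and dyadic circuits.** The Clifford group and $\mathcal D_3$ each fail to hide a cut, while together they generate a universal gate set. How many alternations between them are needed? Our methods do not cover even a $\mathcal D_3$ circuit followed by an unknown Clifford circuit.

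**Assumptions and running time.** It would be interesting to base the hard side of Theorem 2 on LWE or on one-way functions, particularly for CNOT with a rotation by $2\pi/3$. We have also not optimized the exponent $O(k^2)$ in Theorem 1.
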